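# Estimating the Double-Head Adversarial Divergence at the Squared Rademacher Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In continual domain adaptation, the divergence between source and target must be estimated from a small replay memory. Shen, Ji, Ma and Gao added a frozen source-only head to the domain discriminator and bounded the estimation error by a Rademacher complexity. For a trainable linear head of norm $B$, $m$ stored samples and frozen margin $\epsilon_s\ge0$, their source-side complexity term has order $e^{-\epsilon_s}B/\sqrt m$. We give an estimator on the same data for which this term is $(e^{-\epsilon_s}B^2/m)^{1-\gamma}$, up to a logarithm, for any fixed $\gamma>0$. The target side improves in the same way. The bound is dimension-free, allows misspecification, and needs no condition on the covariance of the features. A lower bound shows that its dependence on the norm, both sample sizes and both margins is optimal up to $\gamma$ and the logarithm. We also show that no estimator achieves such a gain for arbitrary discriminator classes.

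## 1 Introduction

Adversarial domain adaptation measures the gap between two domains by the best value that a domain discriminator can reach [2, 3]. In continual learning, only a few source samples remain when the target arrives, so this value is hard to estimate.

Shen et al. [1] address the problem with two heads. One is trained on the source and frozen, and the other is trained during adaptation. Their main result (Theorem 3 in [1]) shows that the margin of the frozen head shrinks the coefficient of the source Rademacher complexity. The rate in the memory size stays the same.

We improve the rate. Our estimator trains many weak heads on disjoint batches and uses them to cancel one another's bias. It then estimates the optimal value more accurately than any learned head can attain it.

**Contributions**

(i) For linear heads on arbitrary bounded features, we replace the complexity $B/\sqrt m$ by essentially its square, and keep the full benefit of the frozen margin (Theorem 2).

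(ii) We prove a nearly matching minimax lower bound. It shows that the trade-off between the source and target margins, suggested by the upper bound in [1], holds for every estimator (Theorem 3).

(iii) We show that both of our departures from [1] are needed. The empirical adversarial loss cannot reach the new rate, and for arbitrary classes no estimator can (Proposition 1).

## 2 Preliminary

**The Double-Head Divergence.** We observe $m$ i.i.d. points from the source $S$ and, independently, $n$ from the target $T$. The task model and the frozen head $f_0$ are fixed. Let $a(x)$ and $\rho_{f'}(x)$ be the margins of $f_0$ and of the trainable head $f'$ at the label predicted by the task model. With $\sigma$ the sigmoid, the adversarial objective and the divergence are
$$
\mathcal V(f')=\mathbb E_S\log\sigma(a+\rho_{f'})+\mathbb E_T\log\sigma(-a-\rho_{f'}),\qquad D=\sup_{f'}\mathcal V(f').
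$$
We write $\hat{\mathcal V}$ for the empirical objective. We keep the margin assumption of [1].

**(A1)** $a\ge\epsilon_s$ almost surely under $S$, and $a\le\epsilon_t$ almost surely under $T$.

Put $\kappa_s=e^{-\epsilon_s}$ and $\kappa_t=e^{\epsilon_t}$. A *linear head* has
$$
\rho_{f'}(x)=\langle w,\phi(x)\rangle,\qquad |w|\le B,\quad |\phi(x)|\le1,
$$
where $B\ge1$ and $\phi$ is any known map into a Euclidean space. This covers the last layer of a scalar discriminator and of a two-class margin discriminator. We then write $\mathcal V(w)$, and assume:

**(A2)** Some maximizer $w^*$ of $\mathcal V$ on the ball satisfies $|\langle w^*,\phi\rangle|\le b$ almost surely under $S$ and $T$.

The maximizer may lie on the boundary of the ball. Other heads may have outputs as large as $B$.

**The Bottleneck of a Small Memory.** The result we improve is the following.

**Theorem 1** ([1, Theorem 3]). *Under (A1), with probability at least $1-2\delta$,*
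$$
\mathcal V(f')\le\hat{\mathcal V}(f')+2A_s\Re_m(\mathcal G_s)+2A_t\Re_n(\mathcal G_t)+\sqrt{\tfrac{\log(1/\delta)}{2m}}+\sqrt{\tfrac{\log(1/\delta)}{2n}}.
$$
*Here $\Re$ is Rademacher complexity, $\mathcal G_s=\{\log\sigma(\rho_{f'})\}$, $\mathcal G_t=\{\log\sigma(-\rho_{f'})\}$, and*
$$
A_s=\max_\pm\frac1{(e^{\epsilon_s}-1)\lambda_s^\pm+1},\qquad A_t=\max_\pm\frac{e^{\epsilon_t}}{(1-\lambda_t^\pm)e^{\epsilon_t}+\lambda_t^\pm},
$$
*where $\lambda_s^\pm$ and $\lambda_t^\pm$ are the extreme values of $\sigma(\rho_{f'})$ on $S$ and of $\sigma(-\rho_{f'})$ on $T$.*

Assumption (A2) keeps these extreme values away from $0$ and $1$ for the single head $w^*$. In that case $A_s\asymp\kappa_s/(1+\kappa_s)$, and likewise for $A_t$. The complexity terms for linear heads then have worst-case order
$$
\frac{\kappa_s}{1+\kappa_s}\frac B{\sqrt m}+\frac{\kappa_t}{1+\kappa_t}\frac B{\sqrt n}.\tag{1}
$$
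We use Theorem 1 only for comparison.

## 3 Methodology

Treat source and target points as distinct, and reverse the signs of $a$ and $\phi$ on target points. Let $P=S+T$, a measure of mass 2, and let $\ell(u)=\log(1+e^{-u})$. Then
$$
L(w):=-\mathcal V(w)=P\,\ell(a+\langle w,\phi\rangle).
$$
For a batch of source and target points, $\hat P$ is the sum of the two empirical distributions.

Fix $\gamma,\delta\in(0,1)$ and define
$$
\frac1N=\frac{\kappa_s}m+\frac{\kappa_t}n,\qquad \Lambda=\log\frac{e+N}\delta,\qquad \eta=\frac{B^2\Lambda}N,
$$
$$
r=\eta^{\gamma/5},\qquad k=\lceil5/\gamma\rceil,\qquad \Gamma=e^{b+1}.
$$

### 3.1 Surrogate Losses and the Tangent Operator

Put $q=\sigma(-a)$ and $\omega=q(1-q)$. Then
$$
\ell(a+v)=\ell(a)-qv+\omega h_q(v),\qquad h_q''(v)=\frac{e^{-v}}{(1-q+qe^{-v})^2}\in[e^{-|v|},e^{|v|}],\tag{2}
$$
with $h_q(0)=h_q'(0)=0$. These conditions define $h_q$ for all $q\in[0,1]$.

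Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-b,b]$ and vanishes outside $(-b-1,b+1)$. Suppressing the dependence on $q$, define
$$
g(0)=g'(0)=0,\qquad g''=\chi h_q''+1-\chi,\qquad \psi=(1-\chi)g.
$$
We train with the strongly convex function $g$ and evaluate with the bounded function $\chi g=g-\psi$. Both equal $h_q$ on $[-b,b]$.

Let $[x]_r$ be $x$ clipped to $[-r,r]$. Let $\mathrm{sym}_i(x_1,\dots,x_k)$ be the average of all products of $i$ distinct arguments. For smooth $f:\mathbb R\to\mathbb R$, set
$$
\mathcal Tf(u_0,\dots,u_k)=f(u_0)-\sum_{i=2}^k\frac{i-1}{i!}f^{(i)}(u_0)\,\mathrm{sym}_i\big([u_1-u_0]_r,\dots,[u_k-u_0]_r\big).
$$
To see the purpose of $\mathcal T$, suppose that the $u_j$ are independent noisy versions of an unknown $v$. Averaged over $u_1,\dots,u_k$, the value $\mathcal Tf$ is then close to the tangent $f(v)+f'(v)(u_0-v)$. This is affine in $u_0$, so noise in $u_0$ creates no bias.

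### 3.2 The Estimator

Let $\lambda_0=\eta^{1-\gamma}/B^2$, and take the grid $\mathcal L=\{i\lambda_0:1\le i\le\lceil2b\eta^{\gamma-1}\rceil\}$. Let $R$ be the least odd integer with $R\ge8\log(2|\mathcal L|/\delta)$, and let $t_*=\lceil12\Gamma^2\log(1/\eta)\rceil$.

Split each sample into thirds, discarding remainders.

- The first third gives $\hat\Sigma=\hat P[\omega\phi\phi^\top]$.
- The second is divided equally into $R$ *evaluation batches*.
- The last is cut into *small batches* of $m_0=\lceil rm/\Lambda\rceil$ source and $n_0=\lceil rn/\Lambda\rceil$ target points.

For each $\lambda\in\mathcal L$, put $\hat H=\hat\Sigma+\lambda I$ and proceed as follows. Batches are reused only across different values of $\lambda$. For a head $W_j$, write $V_j=\langle W_j,\phi\rangle$.

**Training.** A level-0 head is the zero vector. A level-$l$ head starts at zero and takes $t_*$ steps. At each step, with current iterate $W_0$, train $k$ new level-$(l-1)$ heads $W_1,\dots,W_k$ on unused batches. Take one more unused small batch and move to
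$$
W^+=W_0-\frac1{2\Gamma}\hat H^{-1}\Big(\hat P\big[\big(-q+\omega\,\mathcal Tg'(V_0,\dots,V_k)\big)\phi\big]+\lambda W_0\Big).\tag{3}
$$

**Evaluation.** Train $k+1$ new heads $W_0,\dots,W_k$ of level $2k$. On an unused evaluation batch, compute
$$
\hat G=\hat P\big[\ell(a)-qV_0+\omega\,\mathcal T(\chi g)(V_0,\dots,V_k)\big]+\frac\lambda2\Big(|W_0|^2-\langle W_1-W_0,W_2-W_0\rangle-B^2\Big).\tag{4}
$$

**Output.** Let $\tilde G_\lambda$ be the median of $R$ such evaluations. Return $\hat D=-\max_{\lambda\in\mathcal L}\tilde G_\lambda$.

## 4 Theoretical Analysis of the Estimator

We first bound the error of $\hat D$. Define
$$
\tau=\frac{\log(1+\kappa_s)}{\sqrt m}+\frac{\log(1+\kappa_t)}{\sqrt n}.
$$

**Theorem 2.** *For $b>0$ and $\gamma\in(0,1)$ there are $c,C>0$, depending only on $b$ and $\gamma$, with the following property. Consider linear heads under (A1) and (A2). If $\eta\le c$ and $\min(m,n)\ge\Lambda\eta^{-\gamma}$, then with probability at least $1-\delta$,*
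$$
|\hat D-D|\le\mathcal E:=C\left[B^2\Lambda\left(\frac{e^{-\epsilon_s}}m+\frac{e^{\epsilon_t}}n\right)\right]^{1-\gamma}+C\tau\sqrt\Lambda .
$$
*In particular, $\mathcal V(w)\le\hat D+\mathcal E\le D+2\mathcal E$ for all $|w|\le B$.*

**Remark.** The source term of (1) is essentially multiplied by $(1+\kappa_s)B/\sqrt m$. For example, take $\epsilon_s=\epsilon_t=0$, $n\ge m$ and $B=m^{1/4}$. The error falls from $m^{-1/4}$ to $m^{-1/2+\gamma}$. The confidence term also decays with the margin, which it does not do in Theorem 1.

The condition on $\min(m,n)$ only ensures that the batches can be formed. It is automatic when $B^2\min(\kappa_s,\kappa_t)\ge\eta^{1-\gamma}$. Replacing $\delta$ by $\delta/M$ makes the bound simultaneous over $M$ task models that each satisfy (A1) and (A2).

Next we show that the rate is nearly optimal.

**Theorem 3.** *For $b>0$ and $\gamma\in(0,1)$ there is $c>0$ with the following property. Let $B\ge1$, $m\ge B^2(1+\kappa_s)^2$ and $n\ge B^2(1+\kappa_t)^2$. For every estimator $\hat D$ there is an instance satisfying (A1) and (A2) on which, with probability at least $1/4$,*
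$$
|\hat D-D|\ge c\,B^{2-\gamma}\left(\frac{e^{-\epsilon_s}}m+\frac{e^{\epsilon_t}}n\right)+c\,\tau .
$$

**Remark.** The conditions on $m$ and $n$ describe exactly the range in which each term of $B^2/N$ is at most the corresponding term of (1). A frozen head that is overconfident on the target harms every estimator. At $n=B^2(1+\kappa_t)^2$ with $\kappa_t\ge1$, the lower bound has order at least $B^{1-\gamma}/\sqrt n$, so the target-side gain is essentially lost.

Finally, we explain the need for a new estimator and for a restriction on the class.

**Proposition 1.** *Let $q_s=\kappa_s/(1+\kappa_s)$. All instances below satisfy (A1). Those in (a) and (b) use linear heads and satisfy (A2) with $b=1$.*

*(a) If $m\ge2500B^2$, there is an instance with $\mathbb E\max_{|w|\le B}\hat{\mathcal V}(w)-D\ge q_sB/(10\sqrt m)$.*

*(b) If $m\ge2500B^2$, then for every learning rule $\hat w$ with $|\hat w|\le B$ there is an instance with $D-\mathbb E\mathcal V(\hat w)\ge q_sB/(10\sqrt m)$.*

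*(c) For $2\le M\le e^{2m}$, there is a class of $M$ heads bounded by 1 with $\Re_m(\mathcal G_s)\le\sqrt{2\log M/m}$, for which every estimator errs on some instance by at least $\frac{q_s}8\sqrt{2\log M/m}$ with probability at least $1/4$.*

**Remark.** By (a), no sharper analysis of the empirical loss can give Theorem 2. By (b), neither can evaluating a trained head on held-out data. By (c), the order of the Rademacher term in Theorem 1 cannot be improved for all classes at once.

## 5 Related Works

**Bounds for Adversarial and Continual Adaptation.** The bounds in [1–4] rest on uniform convergence. Kernel discriminators for divergence estimation are studied in [7]. Faster excess-risk rates for smooth losses are known when the optimal loss is small [5], or under source and capacity conditions [6]. Proposition 1(b) shows that an excess-risk bound cannot give our rate under (A1) and (A2) alone.

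**Estimating an Optimal Value.** Kong and Valiant [8] showed that the best achievable risk can be easier to estimate than to attain. They treat least squares, and classification in a Gaussian logistic model, and they raise other losses as a direction for further work. Yang and Yuan [9] compare value and decision problems for linear objectives. We know of no earlier rate near $B^2/m+m^{-1/2}$ for the misspecified logistic value over a ball with arbitrary feature covariance.

**Higher-Order Debiasing.** Estimating Taylor terms by products of independent estimates is an established idea [10–12]. We take it, together with the separate tracking of weak and strong moments, from Koltchinskii and Li [10]. Their method starts from an estimator whose linear functionals are already accurate at the parametric rate. Here such an estimator has to be built. The jackknife builds one from about $d^{3/2}$ samples in dimension $d$, under tail and conditioning assumptions [13]. Extrapolation reduces the bias of stochastic gradient descent [14], and our nesting of independent copies resembles multilevel Picard iteration [15].

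The ingredients added here are the clipped tangent step (3) and the use of different losses for training and evaluation. Together they avoid assumptions on the design. Theorem 3 uses the moment-matching method of [16, 17].

## 6 Conclusion

For linear heads, the double-head divergence can be estimated at essentially the square of the Rademacher rate, and this is nearly minimax in the norm, the sample sizes and the margins. The result is theoretical: the constants are large and we report no experiments. It remains open to remove $\gamma$, to treat the nonconvex multi-class margin loss, and to make the complexity of the task model enter additively.

## References

[1] Y. Shen, Z. Ji, C. Ma, M. Gao. Continual domain adversarial adaptation via double-head discriminators. AISTATS 2024. arXiv:2402.03588.

[2] S. Ben-David et al. A theory of learning from different domains. *Machine Learning*, 2010.

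[3] Y. Zhang, T. Liu, M. Long, M. Jordan. Bridging theory and algorithm for domain adaptation. ICML 2019.

[4] H. Shi, H. Wang. A unified approach to domain incremental learning with memory. arXiv:2310.12244.

[5] N. Srebro, K. Sridharan, A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896.

[6] U. Marteau-Ferey, D. Ostrovskii, F. Bach, A. Rudi. Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. arXiv:1902.03046.

[7] S. Ghimire, A. Masoomi, J. Dy. Reliable estimation of KL divergence using a discriminator in reproducing kernel Hilbert space. arXiv:2109.14688.

[8] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626.

[9] H. Yang, M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007.

[10] V. Koltchinskii, M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

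[11] J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

[12] W. Chang, A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

[13] L. Lin, F. Su, W. Mou, P. Ding, M. Wainwright. When is it worthwhile to jackknife? arXiv:2411.02909.

[14] A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 2020.

[15] W. E, M. Hutzenthaler, A. Jentzen, T. Kruse. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. *Partial Differ. Equ. Appl.*, 2021.

[16] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[17] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

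[18] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

## Appendix A. Proof of Theorem 2

Constants $c,C$ depend only on $b$ and $\gamma$. We take $\eta$, and hence $r$, small in terms of them. Note that $r^k\le\eta$.

Let $d\mu=\omega\,dP$, which has mass at most $1/2$. Write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Put
$$
\Sigma=\int\phi\phi^\top d\mu,\qquad H=\Sigma+\lambda I,\qquad \nu^2=\frac\Lambda{rN},\qquad \tau_0=\tau\sqrt{\Lambda/r}.
$$
Since $\lambda_0=\Lambda/(r^5N)$ and $B\ge1$, every $\lambda\in\mathcal L$ satisfies
$$
\nu/\sqrt\lambda\le r^2,\qquad \nu^2\le\eta/r.\tag{5}
$$
With $\kappa=\kappa_s$ on source points and $\kappa=\kappa_t$ on target points, (A1) gives
$$
\omega\le q\le\ell(a)\le\log(1+\kappa)\le\kappa,\qquad q^2=e^{-a}\omega\le\kappa\omega.\tag{6}
$$

The surrogates have the following properties, uniformly in $q\in[0,1]$. We have $\Gamma^{-1}\le g''\le\Gamma$ and $|\chi g|\le C$. The derivatives of orders $2,\dots,k+3$ of $g$, $\chi g$ and $\psi$ are bounded by $C$. Since $\psi\ge0$ has bounded second derivative, and $g(v)\ge v^2/(2\Gamma)$,
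$$
\psi'^2\le C\psi,\qquad (|v|-b-1)_+^2\le C\psi(v).\tag{7}
$$

**Lemma 1.** *(a) There are enough batches to run the estimator.*

*(b) Let $\Phi$ be a fixed vector-valued function. If $|\Phi|\le q|u|$ for a function $u$, then $\|(\hat P-P)\Phi\|_2\le\nu\|u\|_\mu$ for both kinds of batch. If $|\Phi|\le\ell(a)$, this norm is at most $\tau_0$ for a small batch and $C\tau\sqrt\Lambda$ for an evaluation batch.*

*(c) With probability at least $1-\delta/2$, we have $H/2\preceq\hat H\preceq2H$ for all $\lambda\in\mathcal L$.*

*Proof.* (a) We have $|\mathcal L|\le CN$, so $R\le C\Lambda$. Since $r\min(m,n)/\Lambda\ge1$, there are at least $c\Lambda/r$ small batches. A level-$l$ head uses at most $((k+1)t_*)^l$ of them. The total needed is at most $C\Lambda\log^{2k}(1/\eta)$, which is below $c\Lambda/r$ for small $\eta$. An evaluation batch has at least $cm/\Lambda\ge m_0$ source points and $cn/\Lambda\ge n_0$ target points.

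(b) For batch sizes $m',n'$, the squared norm is at most $S|\Phi|^2/m'+T|\Phi|^2/n'$. Apply (6) and $\kappa_s/m_0+\kappa_t/n_0\le\nu^2$.

(c) We use Minsker's matrix Bernstein inequality in the form [18, Theorem 7.7.1]. Let $X_i$ be independent centered symmetric matrices of norm at most $L_0$, with $\sum\mathbb EX_i^2\preceq A$. Then for $t\ge\|A\|^{1/2}+L_0/3$,
$$
\Pr\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le8\,\frac{\operatorname{tr}A}{\|A\|}\exp\Big(-\frac{t^2/2}{\|A\|+L_0t/3}\Big).
$$
Take $\lambda=\lambda_0$ and apply this to $H^{-1/2}(\hat\Sigma-\Sigma)H^{-1/2}$. The uncentered summands are positive semidefinite, with norm at most $L_0=C/(N\lambda_0)=Cr^5/\Lambda$. We may take $A=L_0(H^{-1/2}\Sigma H^{-1/2}+uu^\top)$ for any unit vector $u$. Then $L_0\le\|A\|\le2L_0$ and $\operatorname{tr}A\le L_0(1+N)$.

For $t=1/2$, the failure probability is at most $8(1+N)e^{-c\Lambda/r^5}\le\delta/2$. Otherwise $\pm(\hat\Sigma-\Sigma)\preceq(\Sigma+\lambda_0I)/2$, which gives the claim for all $\lambda\ge\lambda_0$. ∎

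From now on we condition on a value of $\hat\Sigma$ for which (c) holds.

Let $\tilde L$ be $L$ with $h_q$ replaced by $g$ in (2). Define
$$
F_\lambda=\min_w\Big\{\tilde L(w)+\frac\lambda2(|w|^2-B^2)\Big\}.
$$
For $\lambda\in\mathcal L$, let $w_\lambda$ be the minimizer, and put $v_\lambda=\langle w_\lambda,\phi\rangle$ and $\beta_\lambda=\int\psi(v_\lambda)\,d\mu$. Stationarity reads
$$
P\big[(-q+\omega g'(v_\lambda))\phi\big]+\lambda w_\lambda=0.\tag{8}
$$

**Lemma 2.** *Every $\lambda\in\mathcal L$ satisfies $F_\lambda\le-D$ and $|H^{1/2}w_\lambda|\le C\eta^{-1/2}$. Some $\lambda\in\mathcal L$ satisfies $F_\lambda\ge-D-\eta^{1-\gamma}$ and $\beta_\lambda\le C\eta^{1-\gamma}$.*

*Proof.* By (A2), $\tilde L$ and $L$ have the same value and gradient at $w^*$. Substituting $w^*$ gives $F_\lambda\le-D$.

There is a multiplier $\lambda^*\ge0$ with $\nabla L(w^*)=-\lambda^*w^*$ and $\lambda^*(|w^*|^2-B^2)=0$. Convexity gives $F_{\lambda^*}=-D$. Since $|\ell'|\le1$,
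$$
\lambda^*B^2=-\langle\nabla L(w^*),w^*\rangle\le2b.
$$
The objective defining $F_\lambda$ has Hessian at least $H/\Gamma$, and its gradient at $w^*$ is $(\lambda-\lambda^*)w^*$. Hence
$$
|H^{1/2}(w_\lambda-w^*)|\le\Gamma|\lambda-\lambda^*|B/\sqrt\lambda.\tag{9}
$$
On the grid, $\eta\le\lambda B^2\le2b+1$, so (9) is at most $C\eta^{-1/2}$. Also $|H^{1/2}w^*|^2\le b^2+\lambda B^2\le C$. This proves the first claim.

Choose $\lambda\in\mathcal L$ with $0\le\lambda-\lambda^*\le\lambda_0$. Then $F_\lambda\ge F_{\lambda^*}-\lambda_0B^2/2$. Both $\psi$ and $\psi'$ vanish at $\langle w^*,\phi\rangle$, so (9) gives
$$
\beta_\lambda\le C|H^{1/2}(w_\lambda-w^*)|^2\le C\lambda_0B^2=C\eta^{1-\gamma}.\qquad∎
$$

**Lemma 3.** *Suppose that $|f^{(i)}|\le C$ for $2\le i\le k+2$.*

*(a) The function $\mathcal Tf-f(u_0)$ is bounded by $Cr^2$ and is $Cr$-Lipschitz in each argument.*

*(b) For all real $v,\xi_0,\dots,\xi_k$,*
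$$
\mathcal Tf(v+\xi_0,\dots,v+\xi_k)=f(v)+f'(v)\xi_0+\sum_{0\le i<j\le k}c_{ij}\xi_i\xi_j+\mathrm{rem}.
$$
*Here $|c_{ij}|\le C$, the coefficient $c_{ij}$ depends on neither $\xi_i$ nor $\xi_j$, and*
$$
|\mathrm{rem}|\le Cr^k+C\sum_j\xi_j^2\,\mathbf 1\{|\xi_j|>r/2\}.
$$

*Proof.* Part (a) holds because every correction term contains at least two clipped factors.

For (b), put $u_j=v+\xi_j$ and $\Theta(u)=f(u)+f'(u)(u_0-u)$. Then
$$
\Theta^{(i)}(u)=f^{(i+1)}(u)(u_0-u)-(i-1)f^{(i)}(u).
$$
Let $p$ be the degree-$k$ Taylor polynomial of $\Theta$ at $u_0$.

Suppose first that all $|\xi_j|\le r/2$, so that nothing is clipped. As a function of $u_1,\dots,u_k$, the value $\mathcal Tf$ is symmetric and affine in each variable, and it equals $p$ on the diagonal. Such a polynomial is determined by its diagonal. Therefore
$$
\mathcal Tf=\sum_{i=0}^k\frac{p^{(i)}(v)}{i!}\,\mathrm{sym}_i(\xi_1,\dots,\xi_k).
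$$
By Taylor's theorem, $p(v)=f(v)+f'(v)\xi_0+O(r^{k+1})$ and $p'(v)=f''(v)\xi_0+O(r^k)$. Also $|p^{(i)}(v)|\le C$ for $i\ge2$.

Set $c_{0j}=f''(v)/k$. Assign each monomial of degree at least 2 in $\xi_1,\dots,\xi_k$ to its two smallest indices. This defines the other $c_{ij}$ and proves the claim in this case.

Extend the $c_{ij}$ to all arguments by clipping each $\xi_l$ to $[-r/2,r/2]$ inside them. If $M=\max|\xi_j|>r/2$, then each of $\mathcal Tf-f(u_0)$, $f(u_0)-f(v)-f'(v)\xi_0$ and $\sum c_{ij}\xi_i\xi_j$ is $O(M^2)$. ∎

Fix $\lambda\in\mathcal L$, and write $v=v_\lambda$, $\beta=\beta_\lambda$ and $\tilde\phi=\hat H^{-1/2}\phi$. For every vector $u$ and function $f$, Lemma 1(c) and duality give
$$
|\tilde\phi|\le\lambda^{-1/2},\qquad \|\langle u,\tilde\phi\rangle\|_\mu\le\sqrt2\,|u|,\qquad \Big|\int f\tilde\phi\,d\mu\Big|\le\sqrt2\,\|f\|_\mu.\tag{10}
$$
The constant $K$ below is chosen in Lemma 4.

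**Definition.** A random head $W$ is *$\alpha$-good* if $U=\hat H^{1/2}(W-w_\lambda)$ can be written as $Z+Y$, where $Z$ and $Y$ are functions of the batches used for $W$, and
$$
\sup_{|u|=1}\|\langle u,Z\rangle\|_{2k}\le K\nu,\qquad \|Z\|_2\le K\tau_0/\sqrt\lambda,\qquad \|Y\|_2\le\alpha.\tag{11}
$$

For a good head, write $\zeta=\langle Z,\tilde\phi\rangle$, $y=\langle Y,\tilde\phi\rangle$ and $\xi=\zeta+y$, so that $V=v+\xi$. At every fixed point, (5), (10), (11) and Markov's inequality give
$$
\|\zeta\|_{2k}\le Kr^2,\qquad \mathbb E\big[(\zeta^2+\zeta^4)\mathbf 1\{|\zeta|>r/4\}\big]\le C_Kr^{2k}\le C_K\eta^2.\tag{12}
$$
The excess $X=(|V|-b-2)_+$ is at most $(|v|-b-1)_++(|\zeta|-1)_++|y|$. By (7), (10) and (12),
$$
\big(\mathbb E\|X\|_\mu^2\big)^{1/2}\le C_K(\sqrt\beta+\eta+\alpha).\tag{13}
$$

**Lemma 4.** *Let $\theta=1/(4\Gamma^2)$. There is $K=K(b,\gamma)$ with the following property. If in (3) the head $W_0$ is $\alpha$-good and $W_1,\dots,W_k$ are $\alpha'$-good, then $W^+$ is $\alpha^+$-good, where*
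$$
\alpha^+=(1-\theta/2)\alpha+C(r\alpha'+\eta+r^2\sqrt\beta).
$$

*Proof.* The pairs $(Z_j,Y_j)$ and the new batch are mutually independent.

*Decomposition.* Write $g'(v+\xi_0)-g'(v+\zeta_0)=s\,y_0$, where $s$ is a random function with values in $[\Gamma^{-1},\Gamma]$. Use Lemma 3(a) to replace each $\xi_j$ by $\zeta_j$ in the correction terms, and then apply Lemma 3(b) to the $\zeta_j$. This gives
$$
\mathcal Tg'(V_0,\dots,V_k)=g'(v)+g''(v)\zeta_0+s\,y_0+Q+\mathcal R,
$$
where $Q=\sum_{i<j}c_{ij}\zeta_i\zeta_j$ and
$$
|\mathcal R|\le Cr^k+C\sum_j\zeta_j^2\mathbf 1\{|\zeta_j|>r/2\}+Cr\sum_j|y_j|.
$$

Also split $-q+\omega\mathcal Tg'=p_1+p_2$, with $p_2=\omega\big(g'(V_0)-g'([V_0]_{b+2})\big)$. By (6) and Lemma 3(a), $|p_1|\le Cq$ and $|p_2|\le\Gamma qX_0$, where $X_0$ is the excess of $W_0$.

For a function $s$ with values in $[\Gamma^{-1},\Gamma]$, let
$$
\mathcal A_s=I-\frac1{2\Gamma}\Big(\int s\,\tilde\phi\tilde\phi^\top d\mu+\lambda\hat H^{-1}\Big).
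$$
The bracket lies between $I/(2\Gamma)$ and $2\Gamma I$, so $\|\mathcal A_s\|\le1-\theta$. By (3) and (8), $U^+=Z^++Y^+$, where
$$
Z^+=\mathcal A_{g''(v)}Z_0-\frac1{2\Gamma}\Big(\int Q\tilde\phi\,d\mu+(\hat P-P)[p_1\tilde\phi]\Big),
$$
$$
Y^+=\mathcal A_sY_0-\frac1{2\Gamma}\Big(\int\mathcal R\tilde\phi\,d\mu+(\hat P-P)[p_2\tilde\phi]\Big).
$$

*Bounds for $Z^+$.* The matrix $\mathcal A_{g''(v)}$ is deterministic. It therefore contracts both bounds on $Z_0$ in (11) by the factor $1-\theta$.

Fix a unit vector $u$ and condition on the heads. The sum $(\hat P-P)[p_1\langle u,\tilde\phi\rangle]$ has variance at most $C\nu^2$, by Lemma 1(b) and (10). Its independent summands are bounded by $C\nu^2/\sqrt\lambda\le C\nu$, by (5) and (6). Bernstein's inequality bounds its $L^{2k}$ norm by $C_1\nu$. Lemma 1(b) also gives $\|(\hat P-P)[p_1\tilde\phi]\|_2\le C_1\tau_0/\sqrt\lambda$. The constant $C_1$ does not depend on $K$.

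For a term of $Q$, write
$$
\int c_{ij}\zeta_i\zeta_j\langle u,\tilde\phi\rangle\,d\mu=\Big\langle Z_j,\int c_{ij}\zeta_i\langle u,\tilde\phi\rangle\tilde\phi\,d\mu\Big\rangle.
$$
The second vector is independent of $Z_j$, and its length is at most $C\|\zeta_i\langle u,\tilde\phi\rangle\|_\mu$. By Minkowski's integral inequality and (12), this length has $L^{2k}$ norm at most $CKr^2$. So the term has $L^{2k}$ norm at most $CK^2r^2\nu$. Similarly,
$$
\Big\|\int Q\tilde\phi\,d\mu\Big\|_2\le C\sum_{i<j}\Big(\int\mathbb E\zeta_i^2\,\mathbb E\zeta_j^2\,d\mu\Big)^{1/2}\le CK^2r^2\tau_0/\sqrt\lambda.
$$
Both bounds in (11) thus hold for $Z^+$ if $(1-\theta)K+C_1+CK^2r^2\le K$. Take $K=2C_1/\theta$, and then take $r$ small.

*Bound for $Y^+$.* By (10) and (12),
$$
\Big\|\int\mathcal R\tilde\phi\,d\mu\Big\|_2\le C(\eta+r\alpha+r\alpha').
$$
By Lemma 1(b), (5) and (13),
$$
\|(\hat P-P)[p_2\tilde\phi]\|_2\le Cr^2(\sqrt\beta+\eta+\alpha).
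$$
The total coefficient of $\alpha$ is at most $1-\theta+Cr\le1-\theta/2$. ∎

**Lemma 5.** *Each evaluation (4) satisfies*
$$
\mathbb E\big|\hat G-(F_\lambda-\beta)\big|\le C\big(r\beta+\eta^{1-\gamma}+\tau\sqrt\Lambda\big).
$$

*Proof.* By Lemma 2, the zero head is $\alpha_0$-good with $Z=0$ and $\alpha_0=C\eta^{-1/2}$. We have $(1-\theta/2)^{t_*}\le\eta^{3/2}$. Iterating Lemma 4 shows that a level-$l$ head is $\alpha_l$-good with
$$
\alpha_l\le C(r\alpha_{l-1}+\eta+r^2\sqrt\beta).
$$
Since $r^{2k}\le\eta^2$, the heads in (4) are $\alpha$-good with
$$
\alpha=C(\eta+r^2\sqrt\beta).\tag{14}
$$

The integrand in (4) is the sum of a function bounded by $C\ell(a)$ and a function bounded by $qX_0$. By Lemma 1(b) and (13), replacing $\hat P$ by $P$ costs at most $C\tau\sqrt\Lambda+C\nu(\sqrt\beta+\eta+\alpha)$ in expectation.

Make this replacement and expand by Lemma 3(b). With $\Xi_j=W_j-w_\lambda$, the penalty expands as
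$$
|W_0|^2-\langle W_1-W_0,W_2-W_0\rangle=|w_\lambda|^2+2\langle w_\lambda,\Xi_0\rangle+\langle\Xi_0,\Xi_1+\Xi_2\rangle-\langle\Xi_1,\Xi_2\rangle.
$$
Since $\chi g=g-\psi$, the constant terms sum to $F_\lambda-\beta$. By (8), what remains is
$$
-\int\psi'(v)\xi_0\,d\mu+\sum_{i<j}\langle U_i,M_{ij}U_j\rangle+\int\mathrm{rem}\,d\mu.\tag{15}
$$
Here $M_{ij}$ is $\int c_{ij}\tilde\phi\tilde\phi^\top d\mu$ plus either $0$ or $\pm\frac\lambda2\hat H^{-1}$. It has norm at most $C$ and is independent of heads $i$ and $j$.

The first term of (15) is the inner product of $U_0$ with a deterministic vector. That vector has length at most $C\sqrt\beta$, by (7) and (10). The expected absolute value of this term is therefore at most $C\sqrt\beta(\nu+\alpha)$.

For the second term, write
$$
\langle U_i,M_{ij}U_j\rangle=\langle Z_i,M_{ij}U_j\rangle+\langle Y_i,M_{ij}Z_j\rangle+\langle Y_i,M_{ij}Y_j\rangle.
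$$
Apply the first bound of (11) conditionally, to $Z_i$ and to $Z_j$ respectively. The expected absolute value is at most $C\nu(\tau_0/\sqrt\lambda+\alpha)+C\alpha^2$. By (5), $\nu\tau_0/\sqrt\lambda\le\tau\sqrt\Lambda$.

For the third term, use
$$
\xi^2\mathbf 1\{|\xi|>r/2\}\le4y^2+4\zeta^2\mathbf 1\{|\zeta|>r/4\}.
$$
With (12), this gives the bound $C(\eta+\alpha^2)$.

Add these bounds and use $\sqrt\beta(\nu+\alpha)\le r\beta+(\nu+\alpha)^2/r$. The total is at most
$$
C\big(\tau\sqrt\Lambda+\eta+r\beta+(\nu^2+\alpha^2)/r\big).
$$
The claim follows from (5), (14) and $\eta/r^2\le\eta^{1-\gamma}$. ∎

*Proof of Theorem 2.* Take $r$ small enough that $4Cr\le1$ in Lemma 5, and put $\mathcal E_0=4C(\eta^{1-\gamma}+\tau\sqrt\Lambda)$. By Markov's inequality, each evaluation is within $\beta_\lambda+\mathcal E_0$ of $F_\lambda-\beta_\lambda$ with probability at least $3/4$.

Given $\hat\Sigma$, the $R$ evaluations are independent. By Hoeffding's inequality, their median fails this bound with probability at most $e^{-R/8}\le\delta/(2|\mathcal L|)$. Together with Lemma 1(c), this shows that with probability at least $1-\delta$,
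$$
F_\lambda-2\beta_\lambda-\mathcal E_0\le\tilde G_\lambda\le F_\lambda+\mathcal E_0\qquad\text{for all }\lambda\in\mathcal L.
$$
Lemma 2 now gives
$$
-D-C\eta^{1-\gamma}-\mathcal E_0\le\max_\lambda\tilde G_\lambda\le-D+\mathcal E_0.\qquad∎
$$

## Appendix B. Proof of Theorem 3

It suffices to obtain each of the four summands separately. After the sign change of Section 3, source and target play symmetric roles, so we treat the source. Put the target on a single point with $\phi=0$ that satisfies (A1).

**The term without $B$.** Take $\phi=0$ and two source points, at which $\ell(a)$ equals $\log(1+\kappa_s)$ and half of that. Give the first point probability $1/2$ or $1/2+1/(4\sqrt m)$. The two sample laws have Kullback–Leibler divergence at most $1/4$, and hence total variation below $1/2$. The two values of $D$ differ by $\log(1+\kappa_s)/(8\sqrt m)$. Every estimator errs by half of this, with probability at least $1/4$, on one of the two instances.

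The assumption on $m$ gives $B^{2-\gamma}\kappa_s/m\le B\log(1+\kappa_s)/\sqrt m$. So for the remaining term we may assume that $B$ exceeds a large constant.

**A family of instances.** Let $a=\epsilon_s$ on all source points. Put $q=\kappa_s/(1+\kappa_s)$, $\bar q=1-q$, and
$$
d=\lfloor B^2\rfloor,\qquad x=d^{-\gamma/2},\qquad \pi=\frac x{m\bar q^2}.
$$
The assumption on $m$ gives $d\pi\le1$. Let $b_1=\min(b,1)$ and $I=[-b_1/3,b_1/3]$.

For $t\in I^d$, place source mass $\pi(1\pm\bar qt_i)/2$ at the feature $\pm\mathbf e_i\in\mathbb R^d$, and place the remaining mass at the feature $0$. By (2),
$$
L(w)=L(0)+\pi q\bar q\sum_iJ_q(t_i,w_i),
$$
where $L(0)$ does not depend on $t$ and
$$
J_q(t,v)=-tv+\tfrac{1+\bar qt}2h_q(v)+\tfrac{1-\bar qt}2h_q(-v).
$$
We have $\partial_vJ_q(t,0)=-t$, and $\partial_v^2J_q\ge1/e$ for $|v|\le1$. So for $t\in I$ the minimizer lies in $[-b_1,b_1]$. The unconstrained minimizer of $L$ therefore lies in the ball and satisfies (A2). With $\Psi_q(t)=\min_vJ_q(t,v)$,
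$$
-D=L(0)+\pi q\bar q\sum_i\Psi_q(t_i).
$$

**Matching moments.** The function $\Psi$ is continuous on $[0,1]\times I$ and bounded by 1. We claim that no $\Psi_q$ is a polynomial on $I$.

At the endpoints, $\Psi_0(t)=\sqrt{1-t^2}-1$ and $\Psi_1'(t)=-\operatorname{arsinh}t$. For $0<q<1$, the implicit function theorem shows that $\Psi_q$ is analytic on $|t|<1/\bar q$. As $t\uparrow1/\bar q$, the minimizer $v(t)$ tends to infinity. With $a=\log(\bar q/q)$,
$$
\Psi_q'(t)=\frac{\ell(a+v(t))-\ell(a-v(t))}{2q}\to-\infty.
$$
This proves the claim.

Let $k=\lceil8/\gamma\rceil$ in this appendix. By compactness, every $\Psi_q$ has uniform distance at least $\Delta=\Delta(b,\gamma)>0$ on $I$ from the polynomials of degree at most $k$. By the Hahn–Banach and Riesz theorems, there are probability measures $\Pi_0,\Pi_1$ on $I$ with the same first $k$ moments and
$$
\int\Psi_q\,d\Pi_1-\int\Psi_q\,d\Pi_0\ge2\Delta.
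$$

**Indistinguishability.** Draw the $t_i$ independently from $\Pi_0$, or independently from $\Pi_1$. The coordinates visited by the sample have the same law in both cases. Given these, the signs observed at different coordinates are independent.

At a coordinate visited $j$ times, the signs $s_1,\dots,s_j$ have density $\int\prod_{l\le j}(1+\bar qts_l)\,d\Pi(t)$ with respect to uniform signs. The two densities agree in all Fourier coefficients of degree at most $k$. By Parseval's identity, their total variation distance is at most $\big(\sum_{l>k}\binom jl\bar q^{2l}\big)^{1/2}$.

Since $\mathbb E\binom jl\le(m\pi)^l/l!$, Jensen's inequality bounds the distance between the full sample laws by
$$
d\Big(\sum_{l>k}\frac{x^l}{l!}\Big)^{1/2}\le dx^{k/2}\le\frac1d.
$$

By Chebyshev's inequality, $\sum_i\Psi_q(t_i)$ is within $d\Delta/2$ of its mean except with probability at most $4/(d\Delta^2)$. Suppose that an estimator had error below $\pi q\bar qd\Delta/2$ with probability above $3/4$ on every instance. Thresholding it would distinguish the two priors with total error at most $1/2+8/(d\Delta^2)$. For large $d$ this is less than $1-1/d$, a contradiction. Finally,
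$$
\pi q\bar qd=\frac{\kappa_sd^{1-\gamma/2}}m\ge\frac{\kappa_sB^{2-\gamma}}{2m}.\qquad∎
$$

## Appendix C. Proof of Proposition 1

Let $a=\epsilon_s$ on the source. Put the target on one point that satisfies (A1) and at which all trainable heads vanish. In (a) and (b), let $u=B/\sqrt m\le1/50$. By (2), $h_q\ge0$, and $h_q(v)\le eu^2/2$ for $|v|\le u$.

(a) Let the source feature be uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$. Then $w^*=0$ and $D=\hat{\mathcal V}(0)$. Let $\bar\phi$ be the mean of the stored features. Counting the coordinates visited exactly once gives
$$
\mathbb E|\bar\phi|_1\ge(1-1/m)^{m-1}\ge1/e.
$$
The head $w=u\operatorname{sign}(\bar\phi)$ lies in the ball. By (2),
$$
\mathbb E\hat{\mathcal V}(w)-D\ge q_su(1/e-eu/2)\ge q_su/10.
$$

(b) Draw uniform signs $s\in\{\pm1\}^m$, and let the source feature be uniform on $\{s_i\mathbf e_i\}$. By symmetry, concavity and monotonicity, $w^*=us$. Hence $D-\mathcal V(0)\ge q_su(1-eu/2)$.

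For every $w$, (2) gives $\mathcal V(w)-\mathcal V(0)\le q_s\langle s,w\rangle/m$. Given the sample, the signs at unvisited coordinates are still uniform. The expected number of visited coordinates is at most $3m/4$, so $\mathbb E\langle s,\hat w\rangle\le B\sqrt{3m/4}$. Averaged over $s$, the gap $D-\mathbb E\mathcal V(\hat w)$ is at least
$$
q_su\big(1-\sqrt3/2-eu/2\big)\ge q_su/10.
$$

(c) Let the source points be $x\in\{\pm1\}^M$, and let the heads be the $M$ coordinates. Contraction and Massart's finite-class lemma give the bound on $\Re_m(\mathcal G_s)$.

Put $t=\sqrt{\log M/(2m)}\le1$. Let $S_0$ be uniform, and let $S_j$ have density $1+tx_j$ with respect to $S_0$. Passing from $S_0$ to $S_j$ increases $D$ by
$$
\frac t2\big(\ell(\epsilon_s-1)-\ell(\epsilon_s+1)\big)\ge\frac{tq_s}2.
$$
The $\chi^2$ divergence of $M^{-1}\sum_jS_j^{\otimes m}$ from $S_0^{\otimes m}$ equals $((1+t^2)^m-1)/M\le1$. Their total variation distance is therefore at most $1/2$. So on one of these instances, every estimator errs by at least $tq_s/4=\frac{q_s}8\sqrt{2\log M/m}$ with probability at least $1/4$. ∎
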